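\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}

\begin{document}

\title{Product reference probabilities for linear stochastic control with norm
costs under distribution uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
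\maketitle

\textbf{Abstract}. We compare discrete-time control under a sublinear
expectation with control against independent noises. The system is linear with
additive noise, the controls are unconstrained, and the cost is
$(\hE[\sum_k\|z_k\|^p])^{1/p}$, where $1<p<\infty$ and the outputs $z_k$ lie in
a Banach space $\cE$. We prove that the two optimal values are comparable,
uniformly in the horizon, the dimensions and the family of noise laws, if and
only if $\cE^*$ satisfies one of two decoupling inequalities. In that case, for
centered noise, the reference probability can be replaced at bounded loss by the
product of its conditional laws along one path, or by the product of its
marginals. The worst loss has exact order $p$ for $\ell_p$ norms with $p>2$, and
$\log r$ for the norms of $\ell_1^r$ and $\ell_\infty^r$ with $p=2$. For $\ell_p$
norms with $p\geq2$ and symmetric noise, a forward algorithm gives a control
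that is optimal up to a factor depending only on $p$.

\textbf{Key words}. Stochastic optimal control, Robust control, Sublinear
expectation, Reference probability, Decoupling, UMD spaces

\textbf{AMS subject classifications.} 93E20, 60G42, 46B09

\section{Introduction}

Peng's sublinear expectation \cite{P2019} models noise whose distribution is
known only to belong to a family $\{F_\theta:\theta\in\Theta\}$. It is an upper
expectation over a set $\cP$ of probabilities under which the law of the next
noise may depend on the whole past. Hu and Ji \cite{HJ} showed, in continuous
time, that an optimal control for such a model satisfies a maximum principle
under a reference probability $P^*\in\cP$. Hu, Ji and Li \cite{HJL} proved the
discrete-time version and proposed a backward algorithm for $P^*$, which has to
be carried out at every state. In their three examples, $P^*$ can be taken to be
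a product measure, so the robust problem has the value of a classical problem
with independent noises. This paper asks how far that remains true.

The same question arises in distributionally robust optimization, where the
\emph{static} formulation fixes the noise laws in advance and the \emph{dynamic}
one lets them react to the past. The two differ in general \cite{Sh}.
Multiplicative comparisons of static and dynamic risk measures are studied in
\cite{IPS}. For quadratic costs and Wasserstein balls around Gaussian laws, the
static problem has a Gaussian worst case \cite{TIKK}. Adaptive and non-adaptive
choices of random variables are also compared in stochastic probing
\cite{GNS,BSZ,KMS}, where there is no opposing controller. We know of no earlier
necessary and sufficient condition for the two formulations of a control problem
to be uniformly comparable.

We study the system
\[
X_{k+1}=A_kX_k+B_ku_k+\sigma_kW_{k+1},\qquad z_k=C_kX_k+D_ku_k\in\cE,
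\]
with unconstrained adapted controls, where $\cE$ is a Banach space,
$1<p<\infty$, and the $p$-th moments of the $F_\theta$ are uniformly integrable.
Put $J_P(u)=(E_P[\sum_k\|z_k\|^p])^{1/p}$ and let $\cP_\otimes$ be the set of
product measures in $\cP$. The classical, static and dynamic values are
\[
V_c=\sup_{P\in\cP_\otimes}\inf_uJ_P(u)\ \leq\
V_s=\inf_u\sup_{P\in\cP_\otimes}J_P(u)\ \leq\
\hat V=\inf_u\sup_{P\in\cP}J_P(u).
\]

Our main result determines the spaces $\cE$ for which $\hat V\leq\Lambda V_s$
holds with one constant $\Lambda$ for all horizons, systems and noise families.
They are also the spaces for which $\hat V\leq\Lambda V_c$ holds uniformly over
centered families. There are two obvious ways to make a product measure out of
$P^*$: freeze its conditional laws along a path, or multiply its marginals. Each
corresponds to a decoupling inequality for $\cE^*$-valued martingales. We show
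that if independent noises capture the dynamic value at all, then one of these
two inequalities holds. For $p\geq2$ the first one must hold. In particular,
$\cE$ has the UMD property exactly when the static and dynamic values with $p=2$
are uniformly comparable for both $\cE$ and $\cE^*$. For $p\geq2$ the converse is
quantitative, and gives the sharp orders stated in the abstract.

Sufficiency follows by decoupling the dual variable of the control problem under
$P^*$. The use of Sion's theorem to obtain $P^*$ follows \cite{HJ,HJL}. Freezing
a random path of an adaptive strategy is standard in stochastic probing
\cite{GNS,BSZ}, and the corresponding martingale inequalities go back to
McConnell \cite{Mc}, Hitczenko and Garling \cite{Ga}; see \cite{HNVW}. The main
work is necessity, because independent noise laws may be chosen in many other
ways. We construct test problems which turn any bound $\hat V\leq\Lambda V_s$
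into one randomized decoupling rule valid for all martingales. Ramsey's theorem,
used as in \cite{BS}, makes this rule exchangeable. As in Kingman's theory of
partitions \cite{Ki}, it then has an atomic part and a diffuse part, and these
yield the two inequalities.

Our results do not cover control constraints, and the comparison fails for
multiplicative noise (Example \ref{ex2}). The lower bounds use systems of
unrestricted state and noise dimension.

Section 2 recalls the framework and defines the decoupling constants. Section 3
states the problem and the main results, which are proved in Section 4. Section
5 contains the forward algorithm and two examples.

\section{Preliminaries}

Throughout, $1<p<\infty$, $q=p/(p-1)$, and Banach spaces are real and nonzero.
We write $\ell_p^K(\cE)$ for $\cE^K$ with the norm $(\sum_i\|x_i\|^p)^{1/p}$.

\subsection{Sublinear expectation}

Let $W_1,\ldots,W_N$ be the coordinates of $\Omega=(\R^d)^N$, with filtration
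$(\cF_k)$. Let $\{F_\theta:\theta\in\Theta\}$ be probability measures on $\R^d$.
We always assume:

\begin{description}
\item[(A)] $\sup_\theta\int_{\{|x|\geq i\}}|x|^pF_\theta(dx)\rightarrow0$ as
$i\rightarrow\infty$.
\end{description}

The family is \emph{centered} if every $F_\theta$ has mean zero. For a bounded
Lipschitz function $\phi=\phi_N$ on $\Omega$, set $\hE[\phi]=\phi_0$, where
\[
\phi_{k-1}(w_1,\ldots,w_{k-1})=\sup_\theta\int\phi_k(w_1,\ldots,w_{k-1},x)F_\theta(dx).
\]
Let $\cP$ be the set of probabilities $P$ with $E_P[\phi]\leq\hE[\phi]$ for all
such $\phi$. We use the following facts from \cite[Section 2]{HJL}. The set $\cP$
is convex and weakly compact, and $\hE[\phi]=\max_{P\in\cP}E_P[\phi]$. For
$P\in\cP$ and bounded Lipschitz $\psi$,
\begin{equation}
E_P[\psi(W_k)|\cF_{k-1}]\leq\sup_\theta\int\psi\,dF_\theta\quad P\text{-a.s.}
\label{cond}
\end{equation}
We extend $\hE$ as $\sup_{P\in\cP}E_P$. The space $L_c^p(\cF_k)$ is the
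completion of the bounded Lipschitz functions of $W_1,\ldots,W_k$ under
$(\hE[|\cdot|^p])^{1/p}$.

Let $\mathcal K$ be the weakly closed convex hull of $\{F_\theta\}$. By
separation and the Lindel\"of property, it is defined by countably many
inequalities $\int\psi\,dF\leq\sup_\theta\int\psi\,dF_\theta$. So by
(\ref{cond}), the marginals of any $P\in\cP$ lie in $\mathcal K$, and so do
versions of its conditional laws. Conversely, the recursion shows that every
probability with conditional laws in $\mathcal K$ belongs to $\cP$. Thus
\[
\cP_\otimes=\{F_1\otimes\cdots\otimes F_N:F_k\in\mathcal K\}.
\]

\subsection{Decoupling constants}

Let $\cX$ be a Banach space. Let $\omega,\omega',\omega^1,\omega^2,\ldots$ be
independent and uniform on $[0,1]^L$, and write
$\omega_{<k}=(\omega_1,\ldots,\omega_{k-1})$. For $Y\in L^q([0,1]^L;\cX)$, put
$d_kY=E[Y|\omega_{\leq k}]-E[Y|\omega_{<k}]$ and
\[
Y^{\rm tan}=\sum_{k=1}^Ld_kY(\omega_{<k},\omega_k'),\qquad
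Y^{\rm ind}=\sum_{k=1}^Ld_kY(\omega^k_{\leq k}).
\]
The first sum resamples the increments along one common path. The second takes
independent copies of them. For fixed $L$, both depend linearly and continuously
on $Y$ in $L^q$.

\begin{definition}
Let $\tau_q(\cX)$ and $\iota_q(\cX)$ be the least constants in $[1,\infty]$ such
that, for all $L$ and all $Y$ with mean zero,
\[
\|Y^{\rm tan}\|_q\leq\tau_q(\cX)\|Y\|_q,\qquad
\|Y^{\rm ind}\|_q\leq\iota_q(\cX)\|Y\|_q.
\]
Let $\beta_q(\cX)\leq\tau_q(\cX)$ be the least constant in the first inequality
for dyadic martingales
$Y=\sum_k\varepsilon_kx_k(\varepsilon_1,\ldots,\varepsilon_{k-1})$, where
$\varepsilon_k={\rm sign}(\omega_k-\frac12)$.
\end{definition}

The constant $\beta_q$ is one of Garling's randomized martingale transform
constants \cite{Ga}. Recall that the UMD constant ${\rm UMD}_q(\cX)$ is the best
bound in $L^q$ for changing the signs of martingale differences. Its finiteness
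does not depend on $q$, passes to the dual, and can be tested on dyadic
martingales. Moreover,
\begin{equation}
{\rm UMD}_q(\ell_q^r)=\max(p,q)-1,\qquad
{\rm UMD}_2(\ell_1^r)={\rm UMD}_2(\ell_\infty^r)\leq C\log(2r).
\label{umd}
\end{equation}
These facts can be found in \cite[Section 4.2]{HNVW}.

\begin{lemma}
\label{le1}The following statements hold.
\begin{description}
\item[(i)] $\tau_q(\cX)\leq{\rm UMD}_q(\cX)$.
\item[(ii)] If $q<2$, then $\iota_q(\cX)=\infty$.
\item[(iii)] The Banach--Mazur distance from $\cX$ to a Hilbert space is at most
$\iota_2(\cX)^2$. Hence $\tau_2(\cX)\leq\iota_2(\cX)^2$.
\item[(iv)] If $\cE_0\subset\cE$ is finite-dimensional and
$Y\in L^q([0,1]^L;\ell_q^K(\cE_0^*))$, then
$\|Y^{\rm tan}\|_q\leq2\tau_q(\cE^*)\|Y\|_q$ and
$\|Y^{\rm ind}\|_q\leq2\iota_q(\cE^*)\|Y\|_q$.
\end{description}
\end{lemma}

\begin{proof}
(i) This is known \cite[Section 4.4]{HNVW}. Put $d_k=d_kY(\omega_{\leq k})$ and
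$d_k'=d_kY(\omega_{<k},\omega'_k)$. Reveal first the unordered pair
$\{\omega_k,\omega_k'\}$ and then its order. Then
$\frac12(d_1+d_1'),\frac12(d_1-d_1'),\ldots$ are martingale differences with sum
$Y$, and their sum with alternating signs is $Y^{\rm tan}$.

(ii) Take $Y=I_{\{\omega_1<1/j\}}(\varepsilon_2+\cdots+\varepsilon_{j+1})x$ with
$\|x\|=1$. Then $\|Y\|_q\leq j^{1/2-1/q}\rightarrow0$, whereas $Y^{\rm ind}$ has
exactly one nonzero term with probability at least $1/e$.

(iii) Fix $x_1,\ldots,x_j$, and let $g_i$ be a standard normal function of
$\omega_{i+1}$. Taking $Y=\eta^{-1/2}I_{\{\omega_1<\eta\}}\sum_ig_ix_i$ and
letting $\eta\downarrow0$ gives $\sum_i\|x_i\|^2\leq\iota_2^2E\|\sum_ig_ix_i\|^2$.
Next let $\omega_1$ choose an index $I$ uniformly, and take
$Y=\sqrt{j/J}(\varepsilon_2+\cdots+\varepsilon_{J+1})x_I$. As
$J\rightarrow\infty$, the central limit theorem gives
$E\|\sum_ig_ix_i\|^2\leq\iota_2^2\sum_i\|x_i\|^2$. By Kwapie\'n's theorem
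\cite[Section 7.3]{HNVW}, the distance to a Hilbert space is at most the product
of the Gaussian type $2$ and cotype $2$ constants. Finally, $\tau_2=1$ in a
Hilbert space.

(iv) We may assume that $Y$ is simple. Extend its values to $\cE$ with the same
norm, subtract the mean, and apply the definition to each of the $K$ components.
\end{proof}

\section{Discrete-time stochastic optimal control problem}

An admissible control is a sequence $u=(u_0,\ldots,u_{N-1})$ of $\R^m$-valued
random variables such that the components of $u_k$ lie in $L_c^p(\cF_k)$.
Consider
\begin{equation}
\left\{
\begin{array}{rll}
X_{k+1}=&A_kX_k+B_ku_k+\sigma_kW_{k+1},&X_0=x_0\in\R^n,\\
z_k=&C_kX_k+D_ku_k,&k=0,\ldots,N,
\end{array}
\right.  \label{sys}
\end{equation}
where $A_k,B_k,\sigma_k$ are deterministic matrices, $C_k,D_k$ are deterministic
linear maps into $\cE$, and $D_N=0$. Set
\[
J_P(u)=\Big(E_P\Big[\sum_{k=0}^N\|z_k\|^p\Big]\Big)^{1/p},\qquad
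V(P)=\inf_uJ_P(u),
\]
and define $V_c\leq V_s\leq\hat V$ as in Section 1. Solving (\ref{sys}), we
write the whole output $z=(z_0,\ldots,z_N)$ as
\begin{equation}
z=z^0+\sum_{j=0}^{N-1}\sA_ju_j+\sum_{k=1}^N\sB_kW_k\in\ell_p^{N+1}(\cE_0).
\label{out}
\end{equation}
Here $\cE_0\subset\cE$ is finite-dimensional, and the vector $z^0$ and the linear
maps $\sA_j,\sB_k$ are deterministic.

\begin{lemma}
\label{le2}There is a $P^*\in\cP$ with $V(P^*)=\hat V$.
\end{lemma}

\begin{proof}
All infima may be restricted to bounded Lipschitz controls. For these,
$J_P(u)^p$ is convex in $u$ and continuous for the uniform norm. It is affine in
$P$ and, by (A), weakly continuous. Apply Sion's minimax theorem \cite{Si} on the
compact convex set $\cP$.
\end{proof}

We call $P^*$ a reference probability. If an optimal control exists, it forms a
saddle point with $P^*$. Let $F_k(w)\in\mathcal K$ be the conditional law of $W_k$
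given $\cF_{k-1}$ under $P^*$, evaluated at $w\in\Omega$. Define the product
measures
\[
Q_w=F_1(w)\otimes\cdots\otimes F_N(w),\qquad
\bar Q=\bigotimes_{k=1}^NP^*\circ W_k^{-1}.
\]
In the next two theorems, $\tau=\tau_q(\cE^*)$, $\iota=\iota_q(\cE^*)$ and
$\beta=\beta_q(\cE^*)$. An upper bound with an infinite constant is regarded as
void.

\begin{theorem}
\label{th1}For every system (\ref{sys}) and every family satisfying (A),
\begin{equation}
\hat V\leq V_s+2\min(\tau,\iota)V_c. \label{up1}
\end{equation}
If the family is centered, then
\begin{equation}
\hat V\leq(1+2\tau)\sup_wV(Q_w),\qquad \hat V\leq(1+2\iota)V(\bar Q). \label{up2}
\end{equation}
\end{theorem}

The converse needs only the following hypothesis on $\cE$, $p$ and a finite
constant $\Lambda$.

\begin{description}
\item[(H)] $\hat V\leq\Lambda V_s$ for all $N,n,m,d$, all systems (\ref{sys})
with $x_0=0$, and all finite families of centered, finitely supported laws.
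\end{description}

\begin{theorem}
\label{th2}Suppose (H) holds. Then $\min(\tau,\iota)<\infty$. If $p\geq2$, then
$\tau<\infty$ and
\begin{equation}
\min(\beta,\iota)\leq17\Lambda. \label{low}
\end{equation}
\end{theorem}

Let $\Lambda_p(\cE)$ be the least constant such that $\hat V\leq\Lambda V_s$ for
all systems and all families satisfying (A).

\begin{corollary}
\label{co}The following statements hold, with absolute constants $c,C>0$.
\begin{description}
\item[(i)] $\Lambda_p(\cE)<\infty$ if and only if
$\min(\tau_q(\cE^*),\iota_q(\cE^*))<\infty$. For $p\geq2$, this is equivalent to
$\tau_q(\cE^*)<\infty$.
\item[(ii)] $\cE$ is a UMD space if and only if $\Lambda_2(\cE)$ and
$\Lambda_2(\cE^*)$ are both finite.
\item[(iii)] $\Lambda_p(\ell_p^r)\leq2\max(p,q)-1$ for all $r\geq1$. If $p>2$,
then $\Lambda_p(\ell_p^r)\geq cp$.
\item[(iv)] $c\log r\leq\Lambda_2(\cE)\leq C\log r$ for $\cE=\ell_1^r$ and
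$\cE=\ell_\infty^r$, $r\geq2$.
\end{description}
The same statements hold for the least constant such that
$\hat V\leq\Lambda V_c$ for all systems and all centered families satisfying (A).
\end{corollary}

\section{Comparison with independent noise}

\subsection{Sufficient condition}

\begin{proof}[Proof of Theorem \ref{th1}]
We work under $P^*$. By density, the infimum defining $V(P^*)$ may be taken over
all adapted controls in $L^p(P^*)$. Put $m_k=E_{P^*}[W_k|\cF_{k-1}]$ and
\[
I_1=\inf_u\Big\|z^0+\sum_j\sA_ju_j+\sum_k\sB_km_k\Big\|_p,\qquad
I_2=\inf_u\Big\|\sum_j\sA_ju_j+\sum_k\sB_k(W_k-m_k)\Big\|_p.
\]
Adding controls for the two problems gives $\hat V=V(P^*)\leq I_1+I_2$.

Step 1. Let $u$ be a bounded Lipschitz control. The control
$\bar u_j(w)=E_{Q_w}[u_j]$ is adapted, because it depends only on
$F_1(w),\ldots,F_j(w)$. By Jensen's inequality,
\[
\Big\|z^0+\sum_j\sA_j\bar u_j(w)+\sum_k\sB_km_k(w)\Big\|
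=\|E_{Q_w}[z]\|\leq J_{Q_w}(u).
\]
Thus $I_1\leq V_s$. If the family is centered, then $m_k=0$, and the
deterministic control $E_Q[u_j]$ shows that $I_1\leq V(Q)$ for every
$Q\in\cP_\otimes$.

Step 2. By the Hahn--Banach theorem, there is a
$Y\in L^q(P^*;\ell_q^{N+1}(\cE_0^*))$ with $\|Y\|_q\leq1$ which annihilates all
$\sum_j\sA_ju_j$ and has pairing $I_2$ with $\sum_k\sB_k(W_k-m_k)$. The first
property says that $\sA_j^*E_{P^*}[Y|\cF_j]=0$. Hence the martingale differences
$y_k(W_1,\ldots,W_k)$ of $Y$ satisfy
\begin{equation}
\sA_j^*y_k=0\ \text{ for }k\leq j,\qquad
I_2=\sum_kE_{P^*}\langle y_k,\sB_kW_k\rangle. \label{dual}
\end{equation}
Realize $P^*$ on $[0,1]^N$ by $W_k=\psi_k(W_{<k},\omega_k)$, where $\psi_k$ is
measurable and $\psi_k(w_{<k},\cdot)$ has law $F_k(w)$. Then
$d_kY=y_k(W_{\leq k})$.

Step 3. Put $W_k'=\psi_k(W_{<k},\omega_k')$ and $y_k'=y_k(W_{<k},W_k')$, so that
$Y^{\rm tan}=\sum_ky'_k$. Let $E'$ denote integration in $\omega'$. For almost
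every $\omega$, the sequence $W'$ has law $Q_W$, and the $y'_k$ are independent
and centered. Let $z'$ be the output of a bounded Lipschitz control driven by
$W'$. We have
\[
E'\langle y'_k,\sA_ju_j(W'_{\leq j})\rangle=0,
\]
by independence if $k>j$ and by (\ref{dual}) if $k\leq j$. The terms of
(\ref{out}) involving $z^0$, or $W'_j$ with $j\neq k$, also have zero pairing
with $y_k'$. Therefore
\[
\sum_kE'\langle y'_k,\sB_kW'_k\rangle=E'\langle Y^{\rm tan},z'\rangle
\leq(E'\|Y^{\rm tan}\|^q)^{1/q}J_{Q_W}(u).
\]
The exceptional set of $\omega$ does not depend on $u$. Minimize over $u$,
integrate in $\omega$, and use (\ref{dual}) and Lemma \ref{le1} (iv). This gives
$I_2\leq2\tau\sup_wV(Q_w)$.

Step 4. Now let $(W_k',y_k')$ be the pair $(W_k,d_kY)$ evaluated at $\omega^k$.
These pairs are independent, $W'$ has law $\bar Q$, and $\sum_ky_k'=Y^{\rm ind}$.
The calculation of Step 3, without conditioning, gives $I_2\leq2\iota V(\bar Q)$.
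Together with Step 1, this proves (\ref{up1}) and (\ref{up2}).
\end{proof}

\subsection{A test problem}

A \emph{pattern} $R$ of length $L$ consists of equivalence relations $\sim_i$ on
$\{i+1,\ldots,L\}$, $1\leq i<L$, such that $j\sim_{i'}j'$ implies $j\sim_ij'$
whenever $i<i'$. It specifies how much of their history two increments share.
Write $[j]_i$ for the class of $j$ under $\sim_i$. Take independent uniform
variables $U_{i,[j]_i}$, one for each $i$ and each class, and further independent
uniform variables $U'_1,\ldots,U'_L$. For $t\in\R^L$, define
\begin{equation}
n_R(t;Y)=\Big\|\sum_{j=1}^Lt_j\,d_jY\big(U_{1,[j]_1},\ldots,U_{j-1,[j]_{j-1}},U'_j\big)\Big\|_q.
\label{nR}
\end{equation}
Let $\mathbf 1=(1,\ldots,1)$. If every relation has a single class, then
$n_R(\mathbf 1;Y)=\|Y^{\rm tan}\|_q$. If all classes are singletons, then
$n_R(\mathbf 1;Y)=\|Y^{\rm ind}\|_q$.

By a step function we mean a function that is constant on the cubes of a uniform
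grid.

\begin{lemma}
\label{le3}Suppose (H) holds. Let $Y:[0,1]^L\rightarrow\ell_q^K(\cE^*)$ be a step
function with mean zero. If $c\in\R^L$ satisfies
\begin{equation}
|\langle c,t\rangle|\leq n_R(t;Y)\quad\text{for all patterns }R\text{ and all }t\in\R^L,
\label{polar}
\end{equation}
then $\sum_kc_k\leq3\Lambda\|Y\|_q$.
\end{lemma}

\begin{proof}
We use Helly's theorem in the following form. Suppose functionals
$\phi_1,\ldots,\phi_L$ on a Banach space satisfy
$|\langle c,t\rangle|\leq\|\sum_kt_k\phi_k\|$ for all $t$. Then some $f$ with
$\|f\|\leq3/2$ has $\phi_k(f)=c_k$ for all $k$.

Step 1: a labelled tree. Fix $M\geq2$. Let $\mathsf T$ be the set of nonempty
words of length at most $L$ in the letters $1,\ldots,M$. Give the words
$w\in\mathsf T$ independent uniform labels $U_w$. Only the grid interval
containing a label matters, so we regard all labels as finitely valued. Then
\[
\mathcal Z=L^p\big((U_w)_{w\in\mathsf T};\ell_p^K(\cE)\big)
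\]
is isometric to some $\ell_p^{K'}(\cE)$, and its dual is the corresponding $L^q$
space. For a word $w$ of length $k$, let $\mathbf U_w$ be the $k$ labels of its
nonempty prefixes, and put $\delta_w=d_kY(\mathbf U_w)\in\mathcal Z^*$. Note that
$\delta_w$ has mean zero in the variable $U_w$.

By (\ref{polar}), $|c_k|\leq\|d_kY\|_q$. Apply Helly's theorem to $d_kY$ and
subtract the mean in the last variable. We obtain a function $f^k$ of $k$ labels,
not depending on $M$, which has mean zero in its last variable and satisfies
$\|f^k\|_p\leq3$ and $E\langle d_kY,f^k\rangle=c_k$. Put
$f_w=f^{|w|}(\mathbf U_w)\in\mathcal Z$. Then
\begin{equation}
\delta_{w'}(f_w)=c_{|w|}I_{\{w'=w\}}. \label{bi}
\end{equation}
Indeed, if $w\neq w'$, integrate first in the label of the longer word, or of
either word when the lengths agree.

Step 2: vectors attached to plans. A \emph{plan} is a sequence
$\mathbf v=(v_1,\ldots,v_L)$ of words with $|v_k|=k-1$. Let $\Sigma$ be the set
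of their nonempty prefixes. The plan defines a pattern, in which $j\sim_ij'$
means that $v_j$ and $v_{j'}$ have the same prefix of length $i$. By
(\ref{polar}) and Helly's theorem, there is a function $f$ of
$(U_w)_{w\in\Sigma}$ and $U'_1,\ldots,U'_L$ such that
\[
E\langle d_kY(\mathbf U_{v_k},U_k'),f\rangle=c_k,\qquad k=1,\ldots,L.
\]
Subtracting its conditional mean given $(U_w)_{w\in\Sigma}$ leaves these pairings
unchanged. So we may assume that this conditional mean is zero and
$\|f\|_p\leq3$.

Call a sequence of letters $\mathbf a=(a_1,\ldots,a_L)$ \emph{free} if no word
$v_ka_k$ lies in $\Sigma$. A uniformly chosen $\mathbf a$ is free with
probability at least $1-L^2/M$. For free $\mathbf a$, substitute
$U'_k=U_{v_ka_k}$ in $f$. This gives $Z_{\mathbf v,\mathbf a}\in\mathcal Z$ with
\begin{equation}
\|Z_{\mathbf v,\mathbf a}\|\leq3,\qquad
\delta_w(Z_{\mathbf v,\mathbf a})=\sum_kc_kI_{\{w=v_ka_k\}}. \label{Z}
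\end{equation}
For $w\in\Sigma$, the pairing vanishes because the conditional mean of $f$ is
zero. For any other $w$ not of the form $v_ka_k$, it vanishes because
$Z_{\mathbf v,\mathbf a}$ does not depend on $U_w$.

Let $H\subset\mathcal Z$ be spanned by the finitely many vectors
$Z_{\mathbf v,\mathbf a}-\sum_kf_{v_ka_k}$ with $\mathbf a$ free for $\mathbf v$.
By (\ref{bi}) and (\ref{Z}), every $\delta_w$ vanishes on $H$. Define a seminorm
on $\R^{\mathsf T}$ by
\[
[x]=\min_{h\in H}\Big\|\sum_wx_wf_w+h\Big\|.
\]

Step 3: the control problem. Let $(e_w)$ be the standard basis of
$\R^{\mathsf T}$. For each word $v$ of length less than $L$, including the empty
word, let $F_v$ be the law of
\[
e_{va}-\frac1M\sum_{b=1}^Me_{vb},\qquad a\text{ uniform on }\{1,\ldots,M\}.
\]
These laws form a finite centered family. The state is a pair
$(x,h)\in\R^{\mathsf T}\times H$, starting at zero. For $k\leq L$, we add to $x$
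those coordinates of $W_k$ that belong to words of length $k$. In the next step
we store $h=u_L\in H$. All other noises and controls have no effect. The outputs
at times $L+1,\ldots,L+K'$ are the $K'$ components of $\sum_wx_wf_w+h$, and all
earlier outputs are zero. This is a system of the form (\ref{sys}).

The sum of the $p$-th powers of the output norms is at least $[x]^p$. One control
attains this bound for all of the finitely many noise sequences, and it extends
to a bounded Lipschitz function. Hence $\hat V^p$ and $V_s^p$ are the suprema of
the expectation of $[x]^p$ over $\cP$ and $\cP_\otimes$, respectively.

Step 4: the dynamic value. Let $W_k$ have conditional law
$F_{a_1\cdots a_{k-1}}$, where $a_1,\ldots,a_{k-1}$ are the letters drawn so far.
Then $x_w=1-1/M$ for every nonempty prefix $w$ of $a_1\cdots a_L$. The sum of
$\delta_w$ over these prefixes is $Y(\mathbf U_{a_1\cdots a_L})$. This functional
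has norm $\|Y\|_q$ and vanishes on $H$. By (\ref{bi}),
\begin{equation}
\Big(1-\frac1M\Big)\sum_kc_k\leq\|Y\|_q\hat V. \label{dyn}
\end{equation}

Step 5: the static value. By multilinearity, it suffices to consider products of
laws $F_{v_k}$. If $|v_k|\neq k-1$, step $k$ adds nothing to $x$. Replacing such a
$v_k$ by a word of length $k-1$ adds an independent centered term, which cannot
decrease the expectation of $[x]^p$. So we may assume that $\mathbf v$ is a plan.
Then
\[
[x]\leq\Big[\sum_ke_{v_ka_k}\Big]+\sum_k\Big\|\frac1M\sum_{b=1}^Mf_{v_kb}\Big\|.
\]
The first term is always at most $3L$. By (\ref{Z}), it is at most $3$ when
$\mathbf a$ is free. The second term does not depend on $\mathbf v$. It tends to
zero as $M\rightarrow\infty$ by the law of large numbers, because, given
$\mathbf U_{v_k}$, the $f_{v_kb}$ are i.i.d.\ and centered, with values in a
fixed finite set. Thus $\limsup_{M\rightarrow\infty}V_s\leq3$. Now (H) and
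(\ref{dyn}) give the result.
\end{proof}

\subsection{An exchangeable decoupling rule}

A \emph{scheme} of length $L$ is a random pair $(R,t)$, consisting of a pattern
and a vector in $\R^L$. We call it \emph{good} if $E[t]=\mathbf 1$ and
\begin{equation}
E[n_R(t;Y)^q]\leq(6\Lambda)^q\|Y\|_q^q \label{good}
\end{equation}
for every $Y\in L^q([0,1]^L;\cE^*)$ with mean zero.

\begin{lemma}
\label{le4}If (H) holds, there is a good scheme of every length.
\end{lemma}

\begin{proof}
Let $\mathcal Y$ be the class of mean-zero step functions on $[0,1]^L$ with
values in some $\ell_q^K(\cE^*)$. Both $n_R(t;Y)^q$ and $\|Y\|_q^q$ are additive
under direct sums. Fix a unit vector $x^*\in\cE^*$ and put
$Y_0=(\varepsilon_1x^*,\ldots,\varepsilon_Lx^*)$. Then $\|Y_0\|_q^q=L$, and
$n_R(t;Y_0)=|t|_q$ for every $R$.

Take $Y\in\mathcal Y$ with $\|Y\|_q^q=L$, and put $\tilde Y=(Y,Y_0)$. Let
$\mathcal C$ be the convex hull of the finitely many compact sets
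$\{t:n_R(t;\tilde Y)\leq1\}$. For every $c$ in the polar of $\mathcal C$, Lemma
\ref{le3} gives
\[
\langle c,\mathbf 1\rangle\leq3\Lambda(2L)^{1/q}\leq\varrho:=6\Lambda L^{1/q}.
\]
By the bipolar theorem, $\mathbf 1\in\varrho\,\mathcal C$. So there is a scheme
with $E[t]=\mathbf 1$ and $n_R(t;\tilde Y)\leq\varrho$. It satisfies
$|t|_q\leq\varrho$, and it satisfies (\ref{good}) for this particular $Y$.

Let $\mathcal M$ be the compact convex set of laws of schemes with
$E[t]=\mathbf 1$ and $|t|_q\leq\varrho$. The continuous affine functions
\[
\pi\mapsto E_\pi[n_R(t;Y)^q]-(6\Lambda)^q\|Y\|_q^q,\qquad Y\in\mathcal Y,
\]
form a convex cone. By the last paragraph and homogeneity, each is nonpositive
somewhere on $\mathcal M$. By the minimax theorem, finitely many of them are
nonpositive at a common point. By compactness, so are all of them. Step functions
are dense in $L^q$, so this point is the law of a good scheme.
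\end{proof}

\begin{proposition}
\label{pr}Suppose (H) holds. Then there is a sequence $(t_j,\xi_j)_{j\geq1}$ in
$\R\times[0,1]$, conditionally i.i.d.\ with a random law $\nu$, such that
$E[t_1]=1$ and
\begin{equation}
E\Big\|\sum_{j=1}^Lt_j\,d_jY(\omega^{(\xi_j)}_{<j},\omega'_j)\Big\|^q
\leq(6\Lambda)^q\|Y\|_q^q \label{exch}
\end{equation}
for all $L$ and all mean-zero $Y\in L^q([0,1]^L;\cE^*)$. Here, given the
sequence, $\omega'$ and the paths $\omega^{(\xi)}$ attached to its distinct
values $\xi$ are independent and uniform.
\end{proposition}

\begin{proof}
Let $\mathcal G_s$ be the set of laws of good schemes of length $s$. Taking
$Y=\varepsilon_jx^*$ in (\ref{good}) gives $E|t_j|^q\leq(6\Lambda)^q$. Since
$q>1$, these laws are tight and the condition $E[t]=\mathbf 1$ passes to weak
limits. So does (\ref{good}), by lower semicontinuity. Thus $\mathcal G_s$ is
compact and metrizable, and we fix a metric on it.

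A scheme can be restricted to indices $k_1<\cdots<k_s$. We keep the weights
$t_{k_j}$ and declare $j\sim_ij'$ when $k_j\sim_{k_i}k_{j'}$. Restrictions of good
schemes are good, as one sees by applying (\ref{good}) to functions of
$\omega_{k_1},\ldots,\omega_{k_s}$.

Fix $l$. For each $s\leq l$, partition $\mathcal G_s$ into finitely many cells of
diameter at most $1/l$. Take a sufficiently long good scheme, and color each set
of $s$ indices by the cell containing the law of the restriction. Ramsey's
theorem, applied for $s=1,\ldots,l$, gives a good scheme of length $l$ whose
restrictions to any two sets of equal size have laws within $1/l$.

Let $l\rightarrow\infty$ along a diagonal subsequence on which the restrictions
to $\{1,\ldots,s\}$ converge for every $s$. By Kolmogorov's extension theorem, we
obtain an infinite scheme. Its finite restrictions are good, and its law is
invariant under restriction to subsequences.

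For $1<i<j<j'$, the event $\{j\sim_ij'\}$ is contained in $\{j\sim_1j'\}$. By
invariance, the two events have the same probability. So almost surely every
$\sim_i$ is the restriction of $\sim_1$. Give the classes of $\sim_1$ independent
uniform marks, and let $\xi_j$ be the mark of the class of $j$. All subsequences
of $(t_j,\xi_j)_{j\geq2}$ have the same law. By the theorem of de Finetti and
Ryll-Nardzewski \cite[Theorem 1.1]{Ka}, such a sequence is conditionally i.i.d.
After dropping the first index and renumbering, (\ref{good}) becomes
(\ref{exch}).
\end{proof}

\subsection{Necessary condition}

\begin{proof}[Proof of Theorem \ref{th2}]
Take the sequence in Proposition \ref{pr}. Enumerate measurably the atoms
$\chi_1,\chi_2,\ldots$ of the second marginal of $\nu$, and let $\rho_r$ be the
mass of $\chi_r$. Put
\[
\alpha_r=\int tI_{\{\xi=\chi_r\}}\,\nu(dt,d\xi)\quad(r\geq1),\qquad
\alpha_0=\int tI_{\{\xi\text{ is not an atom}\}}\,\nu(dt,d\xi).
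\]
Quantities attached to missing atoms are zero. Since $E[t_1]=1$,
\begin{equation}
1\leq E|\alpha_0|+E\sum_{r\geq1}|\alpha_r|. \label{mass}
\end{equation}

Step 1: the diffuse part. Almost surely, an index $j$ for which $\xi_j$ is not an
atom forms a class by itself. Given $\nu$ and $(t_j,\xi_j)$, the corresponding
increments in (\ref{exch}) are independent copies of the $d_jY$. The other terms
are independent of them and centered, so by Jensen's inequality they can be
removed. This gives
\[
E\Big\|\sum_jt_jI_{\{\xi_j\text{ is not an atom}\}}\,d_jY(\omega^j_{\leq j})\Big\|^q
\leq(6\Lambda)^q\|Y\|_q^q.
\]
Averaging the coefficients given $\nu$, we obtain
\begin{equation}
E|\alpha_0|^q\,\|Y^{\rm ind}\|_q^q\leq(6\Lambda)^q\|Y\|_q^q. \label{dust}
\end{equation}

Step 2: the atoms. For $Y$ with mean zero, apply (\ref{exch}) to
\[
\eta^{-1/q}I_{\{\omega_1<\eta\}}Y(\omega_2,\ldots,\omega_{L+1}).
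\]
This function has the same norm as $Y$, and its first martingale difference is
zero. The indicator switches each class on with probability $\eta$, independently
of the other classes. A given class is the only one switched on with probability
at least $\eta(1-\eta)^L$. Sum over these disjoint events, let $\eta\downarrow0$,
and shift the index by exchangeability. We get
\begin{equation}
E\sum_{r\geq1}\Big\|\sum_jt_jI_{\{\xi_j=\chi_r\}}\,d_jY(\omega_{<j},\omega'_j)\Big\|^q
\leq(6\Lambda)^q\|Y\|_q^q. \label{atoms}
\end{equation}
Averaging the coefficients given $\nu$ now yields
\begin{equation}
E\Big[\sum_{r\geq1}|\alpha_r|^q\Big]\|Y^{\rm tan}\|_q^q\leq(6\Lambda)^q\|Y\|_q^q.
\label{atoms2}
\end{equation}
By (\ref{mass}), the leading factor is positive in at least one of (\ref{dust})
and (\ref{atoms2}). These factors depend on neither $L$ nor $Y$. Thus
$\min(\tau,\iota)<\infty$. If $p\geq2$, then $\tau<\infty$ by Lemma \ref{le1}
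(ii) and (iii).

Step 3: the quantitative bound. Let $q\leq2$, and let
$Y=\sum_{i\leq L}\varepsilon_ix_i(\varepsilon_{<i})$ be dyadic. For odd $J$,
realize each $\varepsilon_i$ as the majority of $J$ independent signs
$\varepsilon_{i1},\ldots,\varepsilon_{iJ}$, and reveal the $LJ$ signs in
lexicographic order. The martingale differences of $Y$ become
$b_{ij}\varepsilon_{ij}x_i$, where
\[
b_{ij}=P\Big(\sum_{j'\neq j}\varepsilon_{ij'}=0\ \Big|\ \varepsilon_{i1},\ldots,\varepsilon_{i,j-1}\Big).
\]
Reversing all signs in block $i$ preserves $b_{ij}$ and reverses
$\varepsilon_i$. So $b_{ij}$ is independent of
$(\varepsilon_1,\ldots,\varepsilon_L)$. Its mean $b_J$ is the probability of a tie
among $J-1$ signs, and $\sqrt J\,b_J\rightarrow\sqrt{2/\pi}$.

Apply (\ref{atoms}) to this martingale, with the same double indexing of $t$ and
$\xi$. Average over the signs $\varepsilon_{ij}$ given their majorities. Then
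\[
E\sum_{r\geq1}\Big\|\sum_i\zeta_{ir}x_i\Big\|^q\leq(6\Lambda)^q\|Y\|_q^q,\qquad
\zeta_{ir}=b_J\sum_{j=1}^Jt_{ij}I_{\{\xi_{ij}=\chi_r\}}\varepsilon'_{ij},
\]
where the $\varepsilon'_{ij}$ are fresh signs. Given $\nu$, and for fixed $r$, the
$\zeta_{ir}$ are i.i.d., symmetric and independent of the $x_i$. Writing them as
independent signs times their absolute values, and averaging the latter, we get
\[
E\Big[\sum_{r\geq1}\big(E[|\zeta_{1r}|\,|\,\nu]\big)^q\Big]
\Big\|\sum_i\varepsilon'_ix_i\Big\|_q^q\leq(6\Lambda)^q\|Y\|_q^q.
\]
Put $s_r^2=\int t^2I_{\{\xi=\chi_r\}}d\nu\in[0,\infty]$. Khintchine's inequality
$E|\sum_j\gamma_j\varepsilon'_j|\geq2^{-1/2}(\sum_j\gamma_j^2)^{1/2}$, the law of
large numbers and Fatou's lemma give
\[
\liminf_{J\rightarrow\infty}E[|\zeta_{1r}|\,|\,\nu]\geq s_r/\sqrt\pi.
\]
Applying Fatou's lemma again and taking the supremum over $Y$, we obtain
$(E\sum_rs_r^q)^{1/q}\leq6\sqrt\pi\,\Lambda/\beta$. By the Cauchy--Schwarz
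inequality and $q\leq2$,
\[
\sum_{r\geq1}|\alpha_r|\leq\sum_{r\geq1}\sqrt{\rho_r}\,s_r
\leq\Big(\sum_{r\geq1}s_r^2\Big)^{1/2}\leq\Big(\sum_{r\geq1}s_r^q\Big)^{1/q}.
\]
Together with (\ref{mass}) and (\ref{dust}), this gives
$1\leq6\Lambda/\iota+6\sqrt\pi\,\Lambda/\beta$, which implies (\ref{low}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{co}]
By Theorem \ref{th1}, both optimal constants are at most $1+2\min(\tau,\iota)$.
Since $V_c\leq V_s$, each satisfies (H) when it is finite. So the following
arguments apply to both. Part (i) follows from Theorems \ref{th1} and \ref{th2}.
The upper bounds in (ii)--(iv) follow from Lemma \ref{le1} (i) and (\ref{umd}).

For the converse in (ii), part (i) shows that $\beta_2(\cE^*)$ and
$\beta_2(\cE)\leq\beta_2(\cE^{**})$ are finite. We conclude by a duality argument
as in \cite{Ga}. Let $Y=\sum_k\varepsilon_kx_k$ be dyadic, let $\eta_k=\pm1$, and
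let $Z$ be an $\cE^*$-valued function of the signs $\varepsilon_k$. Then
\[
E\Big\langle Z,\sum_k\eta_k\varepsilon_kx_k\Big\rangle
=E\Big\langle Z^{\rm tan},\sum_k\eta_k\varepsilon'_kx_k\Big\rangle
\leq2\beta_2(\cE^*)\beta_2(\cE)\|Z\|_2\|Y\|_2.
\]
So $\cE$ is a UMD space.

The remaining lower bounds come from (\ref{low}). In (iii), $\iota=\infty$. In
(iv), $\iota\geq r^{1/4}$ by Lemma \ref{le1} (iii), since $\ell_1^r$ and
$\ell_\infty^r$ have distance $\sqrt r$ from $\ell_2^r$. It remains to bound
$\beta$ from below, which we do with standard martingales.

In $\R$, take $Y=\prod_{k\leq L}(1+\varepsilon_k)-1$, so that
$x_k=\prod_{j<k}(1+\varepsilon_j)$. Then
\[
E|Y^{\rm tan}|\geq E\max_kx_k\geq L/2,\qquad\|Y\|_q\leq2^{L/p}+1.
\]
The choice $L=\lfloor p\rfloor$ gives $\beta_q(\R)\geq\lfloor p\rfloor/6$.

In $L^1(\{-1,1\}^L)$, take $Y(s)=\prod_k(1+s_k\varepsilon_k)-1$. Its norm is at
most $2$, and the same calculation gives $E\|Y^{\rm tan}\|\geq L/2$.

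In $\ell_\infty(\{-1,1\}^L)$ with $L$ even, let $Y(s)$ be the walk
$\sum_ks_k\varepsilon_k$ stopped on reaching $\pm2$. Its norm is at most $2$. If
$s_{2j-1}\varepsilon_{2j-1}=-s_{2j}\varepsilon_{2j}$ for all $j$, the walk is never
stopped. Maximizing over such $s$ gives
\[
E\|Y^{\rm tan}\|\geq\sum_{j\leq L/2}
E|\varepsilon_{2j-1}\varepsilon'_{2j-1}-\varepsilon_{2j}\varepsilon'_{2j}|=L/2.
\]
Hence $\beta_2(\ell_1^r)$ and $\beta_2(\ell_\infty^r)$ are at least $c\log r$.
\end{proof}

\section{Forward algorithm and examples}

Theorem \ref{th1} compares values, but does not exhibit a control. For $\ell_p$
costs and symmetric noise, an approximately optimal control can be computed
without knowing $P^*$ or even the family $\{F_\theta\}$. The method adapts the
greedy load balancing algorithm of \cite{AAG} and its analysis.

Let $p\geq2$ and $\cE=\ell_p^r$. Regard $z$ in (\ref{out}) as a vector in
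$\R^{r(N+1)}$, and take squares of vectors coordinatewise. Let $\mathcal N_k$ be
the sum of the ranges of the $\sA_j$ with $j\geq k$, so that $\mathcal N_N=\{0\}$.

\noindent Step 1. Let $h_0$ minimize $\|h\|$ over $z^0+\mathcal N_0$, and set
$s_0=0$.

\noindent Step 2. After observing $W_k$, let $h_k$ minimize
$\sum_i(s_{k-1,i}+h_i^2)^{p/2}$ over $h\in\sB_kW_k+\mathcal N_k$. Set
$s_k=s_{k-1}+h_k^2$.

\noindent Step 3. Using fixed linear right inverses, write
$h_0-z^0=\sum_j\sA_ju_{j,0}$ and $h_k-\sB_kW_k=\sum_{j\geq k}\sA_ju_{j,k}$. At
time $j$, apply $u^\circ_j=\sum_{k\leq j}u_{j,k}$.

Each minimization is a strictly convex finite-dimensional problem. Its solution
is continuous in the noise and has linear growth, so $u^\circ$ is admissible by
(A).

\begin{theorem}
Let $p\geq2$ and $\cE=\ell_p^r$. Suppose (A) holds and every $F_\theta$ is
symmetric. Then
\[
J_P(u^\circ)\leq(1+2p^{5/2})V(P)\quad\text{for every }P\in\cP.
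\]
In particular, $\sup_{P\in\cP}J_P(u^\circ)\leq(1+2p^{5/2})\hat V$.
\end{theorem}

\begin{proof}
The output of $u^\circ$ is $\sum_{k=0}^Nh_k$. For $k\geq1$, the vector $h_k$ is
odd in $W_k$, whose conditional law is symmetric. So $h_1,\ldots,h_N$ are
martingale differences under $P$.

Let $z^*$ be the output of any admissible control, and let $h_k^*$ be its
martingale differences under $P$. By (\ref{out}),
$h_k^*\in\sB_kW_k+\mathcal N_k$ and $E_P[z^*]\in z^0+\mathcal N_0$. In particular,
$\|h_0\|\leq\|z^*\|_p$.

Put $s_k^*=\sum_{j=1}^k(h_j^*)^2$ and $\Phi(s)=\sum_is_i^{p/2}$. By the choice of
$h_k$ and the convexity of $x\mapsto x^{p/2}$,
\[
\Phi(s_k)-\Phi(s_{k-1})\leq\Phi(s_{k-1}+(h_k^*)^2)-\Phi(s_{k-1})
\leq\Phi(s_N+s_k^*)-\Phi(s_N+s_{k-1}^*).
\]
Summing gives $2\Phi(s_N)\leq\Phi(s_N+s_N^*)$. By Minkowski's inequality and
$2^{2/p}-1\geq1/p$, it follows that $\Phi(s_N)\leq p^{p/2}\Phi(s_N^*)$.

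Burkholder's inequality \cite{Bu} says that the $L^p$ norms of a real martingale
and of its square function differ by a factor of at most $p-1$. Applying it twice
in each coordinate gives
\[
\Big\|\sum_{k=1}^Nh_k\Big\|_p\leq(p-1)^2\sqrt p\,\|z^*-E_P[z^*]\|_p
\leq2p^{5/2}\|z^*\|_p.
\]
Adding the bound for $h_0$ completes the proof.
\end{proof}

The last two examples show that two restrictions in Theorem \ref{th1} are needed
even for quadratic costs.

\begin{example}
With an uncertain mean, $V_s$ cannot be replaced by $V_c$ in (\ref{up1}). Let
$p=2$, let the family consist of the point masses at $1$ and $-1$, and let the
only nonzero output be $z_N=u_0+W_1+\cdots+W_N$. Then $\hat V=V_s=N$. A
controller who knows the product law can cancel its mean, so $V_c=\sqrt N$.
\end{example}

\begin{example}
\label{ex2}With multiplicative noise, the loss can be exponential in $N$. For
$\theta\in\{1,2\}$, let $F_\theta$ be uniform on the four $2\times2$ matrices
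$\pm e_je_\theta^T$, $j=1,2$. Let $X_{k+1}=W_{k+1}X_k$ and $X_0=e_1$. Choosing
$\theta$ as the index of the nonzero coordinate of $X_k$ gives $\hE[|X_N|^2]=1$.
Under a product law, the state survives each step after the first with conditional
probability $1/2$. Hence $E_P[|X_N|^2]\leq2^{1-N}$ for all $P\in\cP_\otimes$.
\end{example}

\end{document}
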